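# Surrogate Ratios of p-Norms in Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that jobs are assigned to identical machines so as to minimize the $q$-norm of the loads, where $1<q<\infty$, while the real objective is the $p$-norm. We study the resulting loss, which Kawase and Makino call the *surrogate ratio*.

Let $\Delta=|1/p-1/q|$. We prove that the ratio is $1+O(\sqrt{\Delta}\ln(2/\Delta))$ for any number of machines. We also prove a lower bound of $1+\Omega(\sqrt{\Delta})$, provided that $s=\min\{p,q\}$ is sufficiently large and $|p-q|$ exceeds a constant multiple of $\ln^2 s$. In particular, the worst-case makespan of a $q$-norm optimum is $1+q^{-1/2+o(1)}$ times the minimum as $q\to\infty$.

The same construction shows that every $(1+\varepsilon)$-competitive online algorithm for makespan on identical machines needs migration factor $2^{\Omega(1/\varepsilon)}$. This rules out polynomial migration and nearly matches the upper bound of Sanders, Sivadasan, and Skutella.

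**Keywords and phrases** surrogate optimization, load balancing, $p$-norm, local search, migration factor

## 1 Introduction

In load balancing, the function that is minimized often differs from the one by which the result is judged. Here are three such situations.

**Smoothing:** The makespan, i.e., the maximum load, is commonly replaced by the $q$-norm of the loads for a large $q$. With $m$ machines, the standard guarantee is $m^{1/q}$. To reach accuracy $1+\varepsilon$ by this guarantee, $q$ must grow with $m$.

**Selfish users:** If each job chooses its own machine, the squared 2-norm of the loads is a potential of the resulting game. Its minimizers are the stable equilibria studied by Asadpour and Saberi [2], but the social cost is the makespan.

**Uncertain objectives:** The exponent of the norm expresses how strongly imbalance is penalized, and it is rarely known exactly. One would like to know the cost of a wrong choice.

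Kawase and Makino [10] introduced the surrogate ratio to measure losses of this kind. For maximization, they showed that the tight ratio between $p$- and $q$-norms is $\mu^{|1/p-1/q|}$ in dimension $\mu$. They obtained the same bound for $\mu$-extendible systems, however large the ground set is. Load balancing is one of their motivating examples, but it is not covered by their theorems on independence systems.

We ask whether load balancing also has an effective dimension that does not depend on the size of the instance. It does, but the dimension depends on the accuracy: at accuracy $1+\varepsilon$, it is roughly $2^{1/\varepsilon}$. This leads to a square root in the surrogate ratio.

### Our model

An instance consists of $m$ identical machines and finitely many jobs with positive weights $w_j$. A *schedule* $S$ assigns each job to a machine. The *load* $l_i(S)$ is the total weight on machine $i$, and $l(S)$ is the vector of loads. For $1\le p\le\infty$, let

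$$\mathrm{OPT}_p=\min_S\|l(S)\|_p \qquad\text{and}\qquad R_p(S)=\|l(S)\|_p/\mathrm{OPT}_p .$$

We call $S$ *$p$-optimal* if $R_p(S)=1$. Adapting [10] to minimization, we define the *worst surrogate ratio* and, for $\alpha\ge1$, the *best $\alpha$-approximation surrogate ratio* by

$$\rho(p,q)=\sup\,\max\{R_p(S):R_q(S)=1\},\qquad \eta_\alpha(p,q)=\sup\,\min\{R_p(S):R_q(S)\le\alpha\}.$$

The suprema range over all instances, with any number of machines. The *best surrogate ratio* is $\eta=\eta_1$, and $1\le\eta_\alpha\le\eta\le\rho$.

Throughout, $p\ne q$ and $\Delta=|1/p-1/q|$. All hidden constants are absolute. We call $p$ and $q$ *separated* if

$$\min\{p,q\}\cdot\sqrt{\Delta}\ \ge\ 500\ln(2/\Delta). \tag{1}$$

For $s=\min\{p,q\}$, we have $s^2\Delta\ge\min\{s,|p-q|\}/2$. Hence there is a constant $C$ such that (1) holds whenever $s\ge C$ and $|p-q|\ge C\ln^2 s$.

### Our results

For $1<q<\infty$ and separated $p,q$, we determine $\rho(p,q)-1$ and $\eta(p,q)-1$ up to a logarithmic factor (Theorem 6). Both lie between $\Omega(\sqrt\Delta)$ and $O(\sqrt\Delta\ln(2/\Delta))$, and the upper bound does not need separation. By contrast, for any fixed number of machines, these quantities are $O(\Delta)$.

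For the makespan, it follows that an exponent $q=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ gives accuracy $1+\varepsilon$ on any number of machines, and that the convergence rate $q^{-1/2+o(1)}$ is exact. The lower bound is not a defect of one particular surrogate. For separated $p,q$, we construct an instance in which *every* schedule satisfies $R_pR_q\ge1+\sqrt\Delta/250$.

The main ingredient is a family of instances with loads $O(N)$. In these instances, one unit of overload on one machine can be removed only by changing $\Omega(2^N)$ machines. The family also yields nearly tight lower bounds for local search and for online scheduling with migration. Table 1 collects the results.

**Table 1** Bounds for identical machines. The first row assumes $1<q<\infty$. The other rows are asymptotic in $q\to\infty$, $k\to\infty$, and $\varepsilon\to0$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
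| $\rho(p,q)-1$, $\eta(p,q)-1$ | $\Omega(\sqrt\Delta)$ under (1) [Thm. 6] | $O(\sqrt\Delta\ln(2/\Delta))$ [Thm. 6] |
| $\rho(\infty,q)-1$, $\eta(\infty,q)-1$ | $\Omega(1/\sqrt q)$ [Thm. 6] | $O(\ln q/\sqrt q)$ [Thm. 6] |
| relative error of $k$-machine local search | $\Omega(1/\ln k)$ [Thm. 10] | $O((\ln\ln k)^2/\ln k)$ [Thm. 10] |
| migration factor for ratio $1+\varepsilon$ | $2^{\Omega(1/\varepsilon)}$ [Thm. 11] | $2^{O(\varepsilon^{-1}\ln^2(1/\varepsilon))}$ [12] |

We do not close the logarithmic gaps. Our constants are large, and we do not improve the known bounds for the specific value $q=2$.

### Related work

Asadpour and Saberi [2] proved $19/18\le\rho(\infty,2)\le3/2$. Mamageishvili and Penna [11] narrowed this to $7/6\le\rho(\infty,2)\le4/3$. Alon et al. [1] gave approximation schemes for each fixed norm, and Azar and Taub [3] showed that one schedule approximates all $p$-norms within $1.388$. These results do not give the rate at which the surrogate ratio tends to 1.

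Sanders, Sivadasan, and Skutella [12] introduced the migration factor and obtained the last upper bound in Table 1 from the sensitivity of integer programs. For bin packing, Jansen and Klein [9] achieved asymptotic ratio $1+\varepsilon$ with migration polynomial in $1/\varepsilon$. Theorem 11 shows that makespan has no such algorithm. We know of no earlier superpolynomial lower bound for this problem.

Geometric growth along a chain of constraints is a familiar source of sensitivity in integer programming; see Berndt, Jansen, and Lassota [4]. Their bounds concern exact optima. Our construction realizes $N$ doublings with loads of only $O(N)$ units, so that it survives an approximation error of order $1/N$.

Our upper bounds combine known tools. The rounding follows [1, 8], and the idea of changing only a bounded number of machines comes from [12]. We bound that number by the Steinitz lemma, as Eisenbrand, Hunkenschröder, and Klein [5] do for Graver bases. The resulting subproblems are handled by the fixed-dimensional argument of [10].

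## 2 Properties of schedules

This section collects the tools for comparing two schedules. We use two classical facts.

▶ **Proposition 1** (see [7]). *Let $x\in\mathbb R^\mu$, $1\le p\le q\le\infty$, and $2/r=1/p+1/q$. Then*

$$\|x\|_q\le\|x\|_p\le\mu^{1/p-1/q}\|x\|_q \qquad\text{and}\qquad \|x\|_r^2\le\|x\|_p\|x\|_q .$$

▶ **Proposition 2** (Steinitz lemma [6]). *If finitely many vectors in $[-b,b]^d$ sum to zero, then they can be ordered so that all partial sums lie in $[-db,db]^d$.*

Call a schedule *stable* if $l_i-w_j\le\min_{i'}l_{i'}$ for every machine $i$ and every job $j$ on it. If this fails, moving $j$ to a least loaded machine replaces two loads by two loads strictly between them, with the same sum. The move increases no $p$-norm, and it strictly decreases the $q$-norm for $1<q<\infty$. Thus every $q$-optimal schedule is stable for $1<q<\infty$. Moreover, for every $1\le p\le\infty$, some $p$-optimal schedule is stable.

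▶ **Lemma 3.** *Consider a stable schedule with average load $1$. A job of weight at least $1$ is alone on its machine. If there is no such job, then all loads lie in $[1/2,2]$.*

**Proof.** If a job of weight at least 1 shares its machine, then that machine has load above 1, and the minimum load is below 1. Any other job on that machine then violates stability.

Suppose that all weights are below 1. Since the minimum load is at most 1, stability bounds every load by 2. If the minimum load is below 1, some machine has load above 1 and hence at least two jobs. Removing its lightest job leaves more than $1/2$. By stability, the minimum load exceeds $1/2$. ◀

The next lemma divides the comparison of two schedules into comparisons of bounded dimension.

▶ **Lemma 4.** *For $0<\varepsilon\le1/2$, there is a number $\mu(\varepsilon)=\exp(O(\varepsilon^{-1}\ln^2(1/\varepsilon)))$ with the following property. Let $A$ and $B$ be schedules of one instance, with all loads at most $2$. Then there are two partitions $I_1,\dots,I_s$ and $J_1,\dots,J_s$ of the machines such that, for each $k$,*

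1. *$|I_k|=|J_k|\le\mu(\varepsilon)$, and*
2. *the jobs that $A$ places on $I_k$ can be assigned to $J_k$ so that each $i\in J_k$ receives at most $l_i(B)+5\varepsilon$.*

**Proof.** Call a job *small* if its weight is below $\varepsilon$. Group the other jobs by the intervals $[\varepsilon(1+\varepsilon)^u,\varepsilon(1+\varepsilon)^{u+1})$, $u=0,1,\dots$, containing their weights. There are $O(\varepsilon^{-1}\ln(1/\varepsilon))$ groups.

Let $V$ be the total weight of the small jobs. For $S\in\{A,B\}$, let $v_i(S)$ be the part of this weight on machine $i$. Round each $v_i(S)/\varepsilon$ up or down to an integer $z_i(S)$ so that $\sum_i z_i(S)=\lceil V/\varepsilon\rceil$.

Define an integer vector $a_i(S)$ whose entries are $1$, $z_i(S)$, and the number of jobs of each group on machine $i$. Its dimension is $d=O(\varepsilon^{-1}\ln(1/\varepsilon))$, and its entries lie in $[0,3/\varepsilon]$.

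The $2m$ vectors $a_i(A)$ and $-a_i(B)$ sum to zero. Partition them into minimal nonempty zero-sum families, and order each family by Proposition 2. By minimality, the nonempty prefixes of a family have distinct sums. Hence each family has at most $\mu(\varepsilon)=(6d/\varepsilon+1)^d$ members.

Let $I_k$ and $J_k$ be the machines of $A$ and $B$, respectively, in the $k$th family. The first coordinate gives $|I_k|=|J_k|$. Both sides contain equally many jobs of each group. We can therefore replace each non-small job of $B$ on $J_k$ by a distinct job of the same group that $A$ places on $I_k$. This increases each load by at most $2\varepsilon$.

The small jobs of $A$ on $I_k$ have total weight at most

$$\varepsilon\sum_{i\in I_k}(z_i(A)+1)=\varepsilon\sum_{i\in J_k}(z_i(B)+1).$$

Remove the small jobs of $B$ from $J_k$. Insert those of $A$ one at a time, always choosing a machine $i\in J_k$ whose small jobs weigh less than $\varepsilon(z_i(B)+1)$. Such a machine exists as long as a job remains. In the end, the small jobs on $i$ weigh at most $\varepsilon(z_i(B)+2)\le v_i(B)+3\varepsilon$. ◀

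## 3 Doubling instances

This section constructs the instances behind all our lower bounds. The machines form a chain of types. A machine of even type can get rid of an excess of 1 only by passing on a single excess of 2. A machine of odd type can get rid of an excess of 2 only by passing on two excesses of 1. Thus the number of affected machines doubles every two steps.

Fix an integer $N\ge1$ and put $T=400N$. For $0\le t\le2N+1$, let

$$n_t=2^{\lfloor t/2\rfloor},\qquad g_t=\begin{cases}1&(t\text{ even}),\\2&(t\text{ odd}).\end{cases}$$

For $t\le 2N$, we have

$$n_{t+1}=g_tn_t,\qquad g_t+g_{t+1}=3,\qquad g_tg_{t+1}=2. \tag{2}$$

Let $h_0,\dots,h_{2N}\in[0.95T,T]$ be arbitrary real numbers, called *thresholds*. The *doubling instance* has $m=\sum_{t=0}^{2N}n_t$ machines and the following jobs.

- For each $t=0,\dots,2N$, create $n_t$ *anchor jobs* of type $t$. Each has weight $h_t-(150N+9t+9)$.
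- For each anchor of type $t$, create three *ordinary jobs*: one of class $t$ and two of class $t+1$.
- In each class $c=0,\dots,2N+1$, *mark* exactly $n_c$ jobs. An unmarked job of class $c$ has weight $50N+3c$, and a marked one has weight $50N+3c+g_c$.

Class 0 consists of one marked job, which is the lightest job of the instance.

Suppose that a machine holds an anchor of type $t$ and three ordinary jobs of classes $c_1,c_2,c_3$. We call it a machine of *type $t$*. Its load is

$$h_t+3\bigl(c_1+c_2+c_3-(3t+2)\bigr)+G-3, \tag{3}$$

where $G$ is the sum of $g_c$ over its marked jobs.

▶ **Lemma 5.** *The doubling instance has the following properties.*

1. *There are schedules $X$ and $Y$, each with $n_t$ machines of type $t$ for $0\le t\le2N$, with the following loads. In $X$, the machine of type $0$ has load $h_0$. In $Y$, the machines of type $2N$ have load $h_{2N}$. In both schedules, every other machine has load at most $h_t-1$, where $t$ is its type.*
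2. *In a schedule with makespan less than $T$, each machine holds one anchor and three ordinary jobs. If $o_t$ machines of type $t$ have load at least $h_t$, then*
$$\sum_{t=0}^{2N}\frac{o_t}{n_t}\ \ge\ \frac1{121}.$$

**Proof.** We begin with the first statement. In both schedules, a machine of type $t$ receives ordinary jobs of classes $(t,t+1,t+1)$. It remains to place the marks.

In $X$, every machine of type $t$ receives $g_t$ marked jobs of class $t+1$, and the machine of type 0 also receives the marked job of class 0. In $Y$, every machine of type $t$ receives one marked job of class $t$, and each machine of type $2N$ also receives one marked job of class $2N+1$. By (2), both rules use exactly $n_c$ marked jobs of each class $c$. We have $G=3$ for type 0 in $X$ and for type $2N$ in $Y$, and $G\le2$ otherwise. The claimed loads follow from (3).

For the second statement, consider a schedule with makespan less than $T$. Each anchor weighs at least $380N-168N-9\ge203N$, and each ordinary job weighs at least $50N$. Hence no machine holds two anchors, or an anchor and four ordinary jobs. There are $m$ anchors and $3m$ ordinary jobs, so each machine holds exactly one anchor and three ordinary jobs.

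We now use a weighting argument. Let $\varphi(c)=2^{-c/2}$, so that $\varphi(c)\le1/n_c\le\sqrt2\,\varphi(c)$. Give an ordinary job of class $c$ the *price* $50\varphi(c)$, with a discount of $1/n_c$ if it is marked. Every price is at least $(50-\sqrt2)\varphi(c)>0$. Define

$$\pi_t=50\bigl(\varphi(t)+2\varphi(t+1)\bigr)-\frac1{n_t}.$$

Since $50(1+\sqrt2)<121$, we have $\pi_t\le121\varphi(t)\le121/n_t$.

We claim that a machine of type $t$ with load less than $h_t$ has total price at least $\pi_t$. By (3), its classes satisfy $c_1+c_2+c_3\le3t+2$. There are three cases.

**Case 1.** The classes are $(t,t+1,t+1)$. Then $G\le2$ by (3). By (2), the machine cannot hold marked jobs of both classes, and it holds at most $g_t$ marked jobs of class $t+1$. Its discount is thus at most $\max\{1/n_t,\ g_t/n_{t+1}\}=1/n_t$, as required.

**Case 2.** The classes sum to $3t+2$ but are not $(t,t+1,t+1)$. Then the largest is at least $t+2$ and the smallest is at most $t$, so the triple majorizes $(t,t,t+2)$. Convexity gives

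$$\varphi(c_1)+\varphi(c_2)+\varphi(c_3)\ge2\varphi(t)+\varphi(t+2)=2.5\,\varphi(t).$$

The total price is at least $2.5(50-\sqrt2)\varphi(t)>121\varphi(t)\ge\pi_t$.

**Case 3.** The classes sum to at most $3t+1$. The inequality of arithmetic and geometric means gives $\varphi(c_1)+\varphi(c_2)+\varphi(c_3)\ge3\cdot2^{-1/6}\varphi(t)>2.5\,\varphi(t)$. We conclude as in Case 2.

This proves the claim. The discounts in each of the $2N+2$ classes add up to 1, whereas there are only $2N+1$ types. The total price of all ordinary jobs is therefore

$$\sum_{t=0}^{2N}50n_t\bigl(\varphi(t)+2\varphi(t+1)\bigr)-(2N+2)=\sum_{t=0}^{2N}n_t\pi_t-1 .$$

By the claim and the positivity of prices, this total is at least $\sum_t(n_t-o_t)\pi_t$. Consequently, $1\le\sum_to_t\pi_t\le121\sum_to_t/n_t$. ◀

## 4 Surrogate ratios for identical machines

We now prove the main theorem.

▶ **Theorem 6.** *Let $1\le p\le\infty$, $1<q<\infty$, and $p\ne q$. Then*

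$$\rho(p,q)\le1+O\bigl(\sqrt\Delta\,\ln(2/\Delta)\bigr).$$

*If $p$ and $q$ are separated, then for every $\alpha\ge1$,*

$$\eta_\alpha(p,q)\ge\frac{1+\sqrt\Delta/250}{\alpha}.$$

*In particular, $\rho(\infty,q)$ and $\eta(\infty,q)$ are both $1+q^{-1/2+o(1)}$ as $q\to\infty$.*

We start with the lower bound, in a form that is symmetric in the two norms.

▶ **Lemma 7.** *If $1\le p<q\le\infty$ are separated, then there is an instance in which every schedule $S$ satisfies $R_p(S)R_q(S)\ge1+\sqrt\Delta/250$.*

**Proof.** Define $r$ by $2/r=1/p+1/q$. We choose the thresholds so that overloading all machines of one type has the same cost in the $r$-norm, whatever the type. Set

$$N=\left\lfloor\frac1{20\sqrt\Delta}\right\rfloor,\qquad h_t=T\,n_t^{-1/r},\qquad \kappa=2^{-N\Delta/2}.$$

Since $\Delta\le1/p$, condition (1) gives $1/\sqrt\Delta\ge p\sqrt\Delta\ge500\ln2$. It follows that

$$N\ge\frac1{40\sqrt\Delta}\ge1,\qquad \frac Nr\le\frac1{20},\qquad 121(2N+1)\le\frac1\Delta . \tag{4}$$

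The thresholds thus lie in $[2^{-1/20}T,T]\subseteq[0.95T,T]$, and Lemma 5 applies. Moreover, $N\Delta\le1/(400N)=1/T$, and hence

$$h_t-1\le(1-1/T)h_t\le e^{-N\Delta}h_t\le\kappa h_t. \tag{5}$$

Let $S$ be any schedule. If its makespan is at least $T$, then $\|l(S)\|_r\ge T$. Otherwise, Lemma 5 gives

$$\|l(S)\|_r^r\ge\sum_to_th_t^r=T^r\sum_t\frac{o_t}{n_t}\ge\frac{T^r}{121}.$$

In either case, Proposition 1 implies

$$\|l(S)\|_p\,\|l(S)\|_q\ge121^{-2/r}\,T^2. \tag{6}$$

Next we bound the two optima. In $X$, the machine of type 0 has load $T$. For each $t\ge1$, by (5), the loads of the machines of type $t$ have $p$-norm at most

$$n_t^{1/p}\kappa h_t=\kappa Tn_t^{\Delta/2}\le T.$$

There are $2N+1$ types, so $\mathrm{OPT}_p\le(2N+1)^{1/p}T$.

In $Y$, the loads of the machines of type $2N$ have $q$-norm $Tn_{2N}^{-\Delta/2}=\kappa T$. For each $t<2N$, the corresponding norm is at most $\kappa Tn_t^{-\Delta/2}\le\kappa T$. Hence $\mathrm{OPT}_q\le(2N+1)^{1/q}\kappa T$.

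Combining these bounds with (6), and then using (4) and (1), we obtain

$$
\begin{aligned}
\ln\bigl(R_p(S)R_q(S)\bigr)
&\ge\frac{\ln2}{2}N\Delta-\frac2r\ln\bigl(121(2N+1)\bigr)\\
&\ge\frac{\ln2}{80}\sqrt\Delta-\frac2p\ln\frac1\Delta\\
&\ge\Bigl(\frac{\ln2}{80}-\frac1{250}\Bigr)\sqrt\Delta\ \ge\ \frac{\sqrt\Delta}{250}.
\end{aligned}
$$

The lemma follows from $e^x\ge1+x$. ◀

We turn to the upper bound. It is the formula of [10] with the dimension $\mu(\varepsilon)$ of Lemma 4, times a rounding loss.

▶ **Lemma 8.** *For $1\le p\le\infty$, $1<q<\infty$, and $0<\varepsilon\le1/2$, we have $\rho(p,q)\le(1+10\varepsilon)\,\mu(\varepsilon)^{\Delta}$.*

**Proof.** Write $\beta$ for the right-hand side. Since some $p$-optimal schedule is stable, it suffices to prove $\|l(A)\|_p\le\beta\|l(B)\|_p$ for every $q$-optimal $A$ and every stable $B$. We use induction on $m$. The assertion is trivial if $m=1$ or there are no jobs. Otherwise, scale the weights so that the average load is 1.

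Suppose that a job has weight at least 1. By Lemma 3, it is alone in both schedules. Delete it and its machine from each schedule. The remainder of $A$ is $q$-optimal, and the remainder of $B$ is stable, so the induction hypothesis applies. Since $\beta\ge1$, restoring the common load preserves the inequality.

If there is no such job, then all loads of $A$ and $B$ lie in $[1/2,2]$. Apply Lemma 4, and let $x_k$ and $y_k$ be the load vectors of $A$ on $I_k$ and of $B$ on $J_k$. The restriction of $A$ to $I_k$ is $q$-optimal for its jobs. Also, $l_i(B)+5\varepsilon\le(1+10\varepsilon)l_i(B)$. Therefore

$$\|x_k\|_q\le(1+10\varepsilon)\|y_k\|_q .$$

These vectors have dimension at most $\mu(\varepsilon)$, so Proposition 1 yields $\|x_k\|_p\le\beta\|y_k\|_p$. Summing the $p$th powers over $k$, or taking maxima if $p=\infty$, completes the proof. ◀

**Proof of Theorem 6.** Lemma 7 gives the lower bound for either order of $p$ and $q$.

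For the upper bound, take $\varepsilon=\frac13\sqrt\Delta\ln(2/\Delta)$. As $0<\Delta\le1$, we have $\sqrt\Delta/5\le\varepsilon\le1/2$. Hence

$$\Delta\ln\mu(\varepsilon)=O\bigl(\Delta\,\varepsilon^{-1}\ln^2(2/\Delta)\bigr)=O(\varepsilon),$$

and Lemma 8 gives $\rho(p,q)\le1+O(\varepsilon)$. Finally, for $p=\infty$ we have $\Delta=1/q$, and (1) holds for all sufficiently large $q$. ◀

Some separation is necessary for the lower bound. If $p$ is finite and all loads lie in $[1/2,2]$, then the $p$th and $q$th powers of each load differ by a factor of at most $2^{|p-q|}$. The induction in Lemma 8 therefore also gives $\rho(p,q)\le4^{|p-q|/p}$. For fixed $q$ and $p\to q$, this is $1+o(\sqrt\Delta)$.

## 5 Local search and migration

This section derives two further consequences of Lemma 5. We use the doubling instance with $h_t=T$ for $t<2N$ and $h_{2N}=T-1/2$, which we call the *flat instance*.

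▶ **Lemma 9.** *The flat instance has the following properties.*

1. *In $X$, one machine has load $T$, and all others have load at most $T-1$.*
2. *$\mathrm{OPT}_\infty\le T-1/2$. Without the job of class $0$, the minimum makespan is at most $T-1$.*
3. *Every schedule with makespan less than $T$ has at least $2^N/121$ machines of load at least $T-1/2$.*

**Proof.** The first statement is part of Lemma 5. The second is witnessed by $Y$, and by $X$ with the job of class 0 deleted. In the third, $o_t=0$ for all $t<2N$, so Lemma 5 gives $o_{2N}\ge n_{2N}/121$. ◀

A schedule is a *$k$-local optimum* if no set of at most $k$ machines that includes a most loaded one can redistribute its jobs so that all its loads fall below the current makespan.

▶ **Theorem 10.** *As $k\to\infty$, the supremum of $R_\infty(S)$ over all instances and all $k$-local optima $S$ lies between*

$$1+\Omega\Bigl(\frac1{\ln k}\Bigr)\qquad\text{and}\qquad 1+O\Bigl(\frac{(\ln\ln k)^2}{\ln k}\Bigr).$$

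**Proof.** For the lower bound, take the least $N$ with $2^N/121>k$, and consider $X$ in the flat instance. An improving redistribution would bring the makespan below $T$, while every untouched machine would keep a load of at most $T-1$. By Lemma 9, it would involve more than $k$ machines. Thus $X$ is a $k$-local optimum, and $R_\infty(X)\ge T/(T-1/2)>1+1/(800N)$.

For the upper bound, let $A$ be a $k$-local optimum with $k\ge2$, and scale so that $\mathrm{OPT}_\infty=1$. The makespan of $A$ is at most 2, since otherwise moving a job from a most loaded to a least loaded machine would be an improvement.

Put $\varepsilon=C(\ln\ln k)^2/\ln k$. For a suitable constant $C$ and all large $k$, we have $\varepsilon\le1/2$ and $\mu(\varepsilon)\le k$. Apply Lemma 4 with an $\infty$-optimal schedule $B$. The part containing a most loaded machine of $A$ can be rescheduled with all loads at most $1+5\varepsilon$. Local optimality then gives $R_\infty(A)\le1+5\varepsilon$. ◀

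In the online model of [12], the number of machines is known and the jobs arrive one by one. An algorithm has *migration factor* $\beta$ if, on the arrival of each job $j$, it moves earlier jobs of total weight at most $\beta w_j$. This is a bound for each arrival, not an amortized one. The algorithm is *$(1+\varepsilon)$-competitive* if, after each arrival, its makespan is at most $1+\varepsilon$ times the current optimum. For randomized algorithms, we require both bounds only in expectation.

▶ **Theorem 11.** *As $\varepsilon\to0$, every deterministic or randomized algorithm that is $(1+\varepsilon)$-competitive for makespan on any number of identical machines has migration factor $2^{\Omega(1/\varepsilon)}$.*

**Proof.** Let $N=\lfloor1/(3200\varepsilon)\rfloor$, so that $\varepsilon T\le1/8$. Present the jobs of the flat instance, with the job of class 0 last.

Both just before and just after the last arrival, the algorithm's makespan exceeds the optimum by a nonnegative amount of expectation at most $1/8$. By Markov's inequality, with probability at least $1/2$, both amounts are less than $1/2$. On this event, Lemma 9 shows that the makespan is below $T-1/2$ before the arrival and below $T$ after it.

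By the third statement of Lemma 9, at least $2^N/121$ machines end with load at least $T-1/2$. Each of them has gained a job, and at most one has received the new job. Hence at least $2^N/121-1$ earlier jobs have moved. Each is heavier than the new job, so

$$\beta\ge\frac12\Bigl(\frac{2^N}{121}-1\Bigr)=2^{\Omega(1/\varepsilon)}.$$

This proves the theorem. ◀
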